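# Subspace Clustering with an Adversarial Twist

Claude

*Autonomous unpublished manuscript*

**Abstract**

In twisted subspace clustering, each point from a union of $m$ subspaces is seen only through its own linear map. In applications these maps can be badly conditioned and correlated with the labels. We give a polynomial-time algorithm for every fixed $m$, assuming that points are Gaussian within their subspaces. An adversary may choose the maps, the labels and the covariances. With no further assumption, the algorithm gives almost every point a short list containing its observed covariance to small relative error. If the noise is small and the maps satisfy nondegeneracy and spanning conditions, it recovers every label, subspace and latent point. In particular, the minimum of $r+1$ measurements per point suffices for $r$-dimensional subspaces, after an exponentially small perturbation of arbitrary maps. The exponent of the running time does not depend on $r$, and conditioning enters only through its logarithm. Two hardness results show that neither the spanning condition nor the restriction on $m$ can simply be dropped.

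## 1 Introduction

A union of subspaces is among the simplest models for data with several sources. Most methods for fitting it compare points with one another, which presumes that they share a coordinate system. Often they do not: entries are missing, viewpoints vary, or each point has its own sensor. Wipf et al. (2016) named this complication a *twist* and proposed a Bayesian algorithm that handles it well in experiments, including reflectance estimation with poorly conditioned sensors. We ask whether an efficient algorithm can be guaranteed to succeed when we have no control over the sensors.

### 1.1 Problem Description

Let $\mathcal S_1,\dots,\mathcal S_m\subset\mathbb R^d$ be unknown subspaces of dimension at most $r$. Point $x_j$ belongs to $\mathcal S_{k_j}$, and we observe
$$y_j=A_jx_j+e_j,\qquad j=1,\dots,n. \tag{1}$$
Here $A_j\in\mathbb R^{p_j\times d}$ is known, $p_j\le d$, and $e_j$ is noise. We want the labels $k_j$, the subspaces and the points.

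Reflectance estimation illustrates three difficulties. The maps are set by geometry and lighting, so they need not resemble random matrices. No map need occur twice. Finally, the map and the material both depend on surface position, so labels need not be independent of maps.

### 1.2 Existing Solutions

The local-minimum theorem of Wipf et al. concerns one-dimensional subspaces and gives no running time. For missing entries, Pimentel-Alarcón & Nowak (2016) prove identifiability from $r+1$ entries per point without an efficient algorithm. The guarantees of Eriksson et al. (2012) and Tsakiris & Vidal (2018) require incoherence or separation. Ongie et al. (2021) lift the data to tensors and prove identifiability when sampling patterns repeat. One could also eliminate each $x_j$ and linearize the resulting determinantal equations, but their degree is $mr$, so the cost is exponential in $r$.

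Alternatively, we might treat the data as a mixture. Without a twist, a fixed number of Gaussians can be learned in polynomial time (Moitra & Valiant, 2010; Bakshi et al., 2022; Anderson et al., 2024). Mixtures of regressions are also tractable with Gaussian covariates and independent labels (Diakonikolas & Kane, 2025; see also arXiv:2612.50967). Jain et al. (2024) let the covariate law vary by component, under moment and conditioning assumptions. These methods average over identically distributed observations. In (1), every observation may have a different law, and the labels can bias any such average.

### 1.3 Overview of Contributions

Section 2 fixes the model, Section 3 derives the algorithm, and Sections 4 and 5 state the guarantees, whose proofs are completed in the appendix.

- For arbitrary maps, labels and covariances, we learn the law of almost every observation, up to a list whose size depends only on $m$ (Theorem 1).
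- Under deterministic conditions on the maps, we recover the entire clustering (Theorem 2). These conditions hold with $r+1$ measurements per point after an exponentially small perturbation (Corollary 1).
- We give computational obstructions to removing the spanning condition or letting $m$ grow (Proposition 3).

To our knowledge, no guarantee of this generality with cost polynomial in $r$ was known, even for two subspaces.

## 2 Model Description

We take all the vectors
$$x_j\sim\mathcal N(0,\Gamma_{k_j}),\qquad e_j\sim\mathcal N(0,\lambda I)$$
to be independent, with $\mathcal S_k=\operatorname{range}\Gamma_k$. This is the model of Wipf et al. when each column of their weight matrix is a standard basis vector. The maps, labels and covariances are arbitrary, and are fixed before the points are drawn. The algorithm receives $\{A_j,y_j\}$, $m$ and $\lambda$.

Assume $m,d\ge2$. After rescaling, we may assume $\|A_j\|\le1$, $0\preceq\Gamma_k\preceq I$ and $0<\lambda\le1/2$. Noiseless data are covered because we can add noise ourselves. Write
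$$\Sigma_j(\mu)=A_j\Gamma_{k_j}A_j^\top+\mu I,\qquad \Sigma_j=\Sigma_j(\lambda),$$
so that $y_j\sim\mathcal N(0,\Sigma_j)$.

The subspace is encoded in the smallest eigenvalues of $\Sigma_j$. We therefore measure relative error, using the Thompson metric on positive definite matrices:
$$\rho(C,C')=\max_{v\neq0}\left|\log\frac{v^\top Cv}{v^\top C'v}\right|.$$
It is invariant under congruence. By Pinsker's inequality, $\rho\le\epsilon\le1$ puts the corresponding Gaussians within $\epsilon\sqrt d/2$ in total variation.

Matrix norms are operator norms unless marked otherwise, and tensor norms are Euclidean. We use real arithmetic, with eigendecomposition, univariate root finding, elementary functions and sampling from standard distributions as primitives of polynomial cost.

## 3 Algorithm Derivation

Each point searches for its own covariance by asking scalar questions, and one question per point is answered at a time using the whole data set. In this section we assume *idealized sampling*: each time the algorithm draws an index $j$, it receives a fresh sample from $\mathcal N(0,\Sigma_j)$. Appendix A removes this assumption.

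Several ingredients have precedents. Multiplying over clusters to remove the label comes from generalized PCA (Vidal et al., 2005). Trimming outliers, settling some points and repeating on the rest comes from halfspace learning (Blum et al., 1998; Dunagan & Vempala, 2004; Diakonikolas et al., 2019). Kalai et al. (2010) learn mixtures through scalar projections, and Chen et al. (2020) use Fourier statistics to detect small variances. Ar et al. (1998) reconstruct functions from mixed answers, and Kapralov et al. (2014) refine relative approximations by halving a ridge term.

### 3.1 Elimination Queries

A *query* for point $j$ consists of a level $\mu\in[\lambda,1]$, a unit vector $v$, a gap $\Delta\in(0,1]$, and positive numbers $s_0,\dots,s_m$ whose logarithms differ pairwise by at least $\Delta$. Put $\tau=v^\top\Sigma_j(\mu)v$. An answer $i$ is *correct* if
$$\tau\notin\mathcal W_i:=[s_ie^{-\Delta/3},\,s_ie^{\Delta/3}].$$
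Thus we only have to rule out one of $m+1$ guesses. Since $\tau\le2$, any index with $s_i>4$ is correct. We may therefore assume that all $s_i\le4$.

Define $\phi(t)\in\mathbb R^{m+1}$ by $\phi_l(t)=s_l/(s_l+t)$. We need three properties of this vector.

**Its outer product has a bounded unbiased estimate.** From one sample $y$, form $\xi=v^\top y+\sqrt{\mu-\lambda}\,g\sim\mathcal N(0,\tau)$, where $g$ is standard normal. Let $E,E'$ be independent standard exponentials, and define a symmetric matrix by
$$\hat U_{ll'}=\cos\Big(\xi\sqrt{2E/s_l+2E'/s_{l'}}\Big),\qquad l\le l'.$$
Then $|\hat U_{ll'}|\le1$ and
$$\mathbb E\,\hat U_{ll'}=\mathbb E\,e^{-\tau(E/s_l+E'/s_{l'})}=\phi_l(\tau)\phi_{l'}(\tau). \tag{2}$$

**It satisfies a linear equation that ignores the label.** Let $a=A_j^\top v$ and $\tau_k=a^\top\Gamma_ka+\mu$. With $\omega_l=s_l\prod_{l'\ne l}(s_{l'}-s_l)$, partial fractions give
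$$\frac{\prod_{k=1}^m(\tau_k-t)}{\prod_{l=0}^m(s_l+t)}=\sum_{l=0}^m\frac{\prod_k(s_l+\tau_k)}{\omega_l}\,\phi_l(t).$$
The left side vanishes at $t=\tau$, whatever the label. The coefficients on the right are linear in one vector shared by all points,
$$\theta=\bigotimes_{k=1}^m(1,\operatorname{vec}\Gamma_k)\in\mathbb R^D,\qquad D=(d^2+1)^m.$$
Specifically, let $\Phi_j$ have rows $\omega_l^{-1}(s_l+\mu,\operatorname{vec}aa^\top)^{\otimes m}$. Row $l$ has norm at most $6^m/|\omega_l|$, and its product with $\theta$ has magnitude at least $\lambda^m/|\omega_l|$. Also $\|\theta\|\le(d+1)^{m/2}$. Rescaling the known matrix $\Phi_j$ to unit Frobenius norm, we obtain
$$\phi(\tau)^\top\Phi_j\theta=0,\qquad\|\Phi_j\theta\|\ge b\|\theta\|,\qquad b=\Big(\frac{\lambda}{6\sqrt{d+1}}\Big)^m. \tag{3}$$

**Any approximate linear equation yields an answer.**

**Lemma 1.** *For every unit vector $c$, some window $\mathcal W_i$ satisfies $\min_{t\in\mathcal W_i}|c^\top\phi(t)|\ge(\Delta/60)^{2m}$.*

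*Proof.* Let $t_i$ attain the minimum in $\mathcal W_i$. Write $c^\top\phi(t)=P(t)/\prod_l(s_l+t)$. Then $\deg P\le m$ and $P(-s_l)=c_l\omega_l$. Lagrange interpolation at the $t_i$ gives
$$|c_l|\le\sum_i|c^\top\phi(t_i)|\;\frac{(s_i+t_i)(s_l+t_l)}{(s_l+t_i)s_l}\prod_{i'\ne i}\frac{s_{i'}+t_i}{|t_i-t_{i'}|}\prod_{l'\ne l}\frac{s_l+t_{l'}}{|s_{l'}-s_l|}.$$
The first fraction is at most $9$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, each factor in the two products is at most $18/\Delta$ and $6/\Delta$, respectively. Some $|c_l|$ is at least $(m+1)^{-1/2}$. The claim follows from $9(m+1)^{3/2}108^m\le60^{2m}$. ∎

Given $c$, we answer with the window that maximizes this minimum. The answer is correct whenever $|c^\top\phi(\tau)|<(\Delta/60)^{2m}$.

### 3.2 Answering the Queries Jointly

The vector $\theta$ may be unidentifiable. We look instead for a substitute that serves a noticeable fraction of the points.

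**Proposition 1.** *Suppose every point submits a query with gap at least $\Delta_0$, and let $0<\delta_0<1$. The queries can be answered with an expected fraction of at most $\delta_0$ incorrect, using*
$$(d/\Delta_0)^{O(m)}\big(\log(2/\lambda)/\delta_0\big)^{O(1)}$$
*draws. The time is polynomial in this quantity and $n$. Each draw is uniform over a set of at least $\delta_0n/6$ indices.*

*Proof.* Write $\phi_j$ for the vector $\phi(\tau)$ of query $j$, and set
$$\beta=2D\log(1+b^{-2}),\qquad\eta=(\Delta_0/60)^{2m},\qquad\zeta=\frac{\delta_0\eta^2}{3072\,\beta}.$$
Let $J$ be the set of unanswered queries. Make at most $T_0=\lceil16\beta\log(3/\delta_0)\rceil$ passes of the following three steps, stopping if $|J|\le\delta_0n/3$. Answer the remaining queries arbitrarily.

*Trim.* Start with $J'=J$, and maintain
$$H=b^2I+\frac1{|J|}\sum_{j\in J'}\Phi_j^\top\Phi_j .$$
While some $j\in J'$ has $\|\Phi_jH^{-1/2}\|^2>\beta$, remove it from $J'$. Each removal multiplies $\det H$ by at most $e^{-\beta/|J|}$. Since $b^2I\preceq H\preceq(1+b^2)I$ throughout, we finish with $|J'|\ge|J|/2$.

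*Estimate.* Put $\Psi_j=\Phi_jH^{-1/2}$ and
$$B=\frac1{|J'|}\sum_{j\in J'}\Psi_j^\top\Psi_j\preceq2I,\qquad R=\frac1{|J'|}\sum_{j\in J'}\Psi_j^\top\phi_j\phi_j^\top\Psi_j\succeq0.$$
We know $B$. Let $\hat R$ average $\Psi_j^\top\hat U\Psi_j$ over $N_0$ uniform draws from $J'$. By (2),
$$\mathbb E\|\hat R-R\|_F^2\le(m+1)^2\beta^2/N_0.$$
Choose $N_0=\lceil3T_0(m+1)^2\beta^2/(\zeta^2\delta_0)\rceil$. Then $\|\hat R-R\|\le\zeta$ in every pass, except with probability $\delta_0/3$. Assume this event below.

*Answer.* Let $\hat\theta$ be a top unit eigenvector of $B-\hat R/(8\zeta)$. Answer each $j\in J'$ that has $\|\Psi_j\hat\theta\|^2\ge1/8$, using $c=\Psi_j\hat\theta/\|\Psi_j\hat\theta\|$.

To analyze a pass, let $w$ be the unit vector along $H^{1/2}\theta$. By (3), $w^\top Rw=0$. Also by (3), $\theta^\top H\theta$ is at most twice the average of $\|\Phi_j\theta\|^2$ over $J'$, so $w^\top Bw\ge1/2$. Comparing $\hat\theta$ with $w$ gives $\hat\theta^\top(B-R/(8\zeta))\hat\theta\ge1/4$. Hence
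$$\hat\theta^\top B\hat\theta\ge1/4,\qquad\hat\theta^\top R\hat\theta\le16\zeta .$$

Since $\|\Psi_j\|^2\le\beta$, the first inequality shows that at least $|J'|/(8\beta)\ge|J|/(16\beta)$ queries are answered. At most $\delta_0n/3$ therefore remain after $T_0$ passes.

By Lemma 1, an incorrect answer requires $(\phi_j^\top\Psi_j\hat\theta)^2\ge\eta^2/8$. The second inequality permits at most $128\zeta|J'|/\eta^2$ of these, which is at most a $\delta_0/3$ fraction of the answers given in the pass. The three sources of error sum to $\delta_0$. ∎

The labels are harmless here because $\hat\theta^\top R\hat\theta$ is an average of squares, so errors at different points cannot cancel.

### 3.3 From Answers to Covariances

Now fix one point. Say that $v$ *splits* positive definite matrices $C_0,\dots,C_m$ with gap $\Delta$ if the numbers $\log v^\top C_iv$ differ pairwise by at least $\Delta$. After normalizing $v$, we can submit these values as a query. A correct answer names a matrix at distance more than $\Delta/3$ from the target $\Sigma_j(\mu)$. The same applies when the target is a principal submatrix of $\Sigma_j(\mu)$ in any known basis.

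Put $h=\binom{m+1}2$, $\chi=16h^4$ and $K=2m^m$. For $Q\succ0$, write $\|E\|_Q=\|Q^{-1/2}EQ^{-1/2}\|$.

**Lemma 2.** *Suppose $0\prec C_i\preceq Q$ for $i=0,\dots,m$, and $\|C_i-C_l\|_Q\ge\nu$ for $i\neq l$. Then we can split these matrices with gap $\nu/\chi$ in expected polynomial time.*

*Proof.* By congruence, take $Q=I$. For each of the $h$ differences $E_a$, choose a unit vector $w_a$ with $|w_a^\top E_aw_a|\ge\nu$. Let $v=\sum_at_aw_a$, with the $t_a$ independent and uniform on $[-1,1]$.

As a function of $t_a$, the value $v^\top E_av$ is a quadratic whose leading coefficient has magnitude at least $\nu$. Its magnitude is below $\nu/(4h)^2$ only within $1/(4h)$ of a complex root, an event of probability at most $1/(2h)$. With probability at least $1/2$, none of these $h$ events occurs. Since $v^\top C_iv\le h^2$, the gap is then at least $\nu/(16h^4)$. Repeat until this happens. ∎

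Matrices that are far apart in $\rho$ may differ at widely different scales, so that no single $Q$ sees their differences. A larger collection avoids this problem.

**Lemma 3.** *Let $0<\nu\le1$. Among any $K$ positive definite matrices with pairwise $\rho$-distance at least $\nu$, we can find $m+1$ and split them with gap $\nu/(8K\chi)$, in expected time polynomial in $K$ and $d$.*

*Proof.* Call the collection $\mathcal G_0$. Given $\mathcal G_i$, let $Q_i$ be the sum of its members, and take a maximal $\nu/(8K)$-separated subset in $\|\cdot\|_{Q_i}$. If this subset has at least $m+1$ members, apply Lemma 2. Otherwise, some ball of radius $\nu/(8K)$ contains at least $|\mathcal G_i|/m$ members of $\mathcal G_i$. Call these $\mathcal G_{i+1}$.

Suppose we reach $\mathcal G_m$. It has at least two members, and we choose $v$ attaining the distance between two of them. Let $a_i$ and $b_i$ be the maximum and minimum of $v^\top Cv$ over $\mathcal G_i$. Every $\mathcal G_i$ contains the chosen pair, so $a_i-b_i\ge\nu a_i/2$. Therefore
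$$\frac\nu2a_{i+1}\le a_{i+1}-b_{i+1}\le\frac{\nu}{4K}\,v^\top Q_iv\le\frac\nu4a_i .$$
The matrices attaining $a_0,\dots,a_m$ are thus split with gap $\log2$. ∎

**Pruning.** To prune a list with radius $\nu$ and cap $\ell$, greedily choose a maximal $\nu$-separated sublist. If it has fewer than $\ell$ members, output it. Otherwise, split $m+1$ of its members, submit the query, delete the named matrix from the original list, and start again. Every matrix that survives is within $\nu$ of the output. We use two versions, whose accuracy claims assume correct answers.

**(P1)** The target and all candidates have spectrum in $[1/4,4]$, and some candidate is within $\gamma$ of the target in operator norm. Use that norm, with $\nu=48\chi\gamma$ and $\ell=m+1$. Lemma 2 with $Q=4I$ gives gap $12\gamma$. The good candidate has $\rho$-error at most $4\gamma$, so it survives. We output at most $m$ matrices, one within $49\chi\gamma$ of the target.

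**(P2)** Some candidate has $\rho$-error at most $\epsilon/(48K\chi)$, where $\epsilon\le1/4$. Use $\rho$, with $\nu=\epsilon/2$ and $\ell=K$. By Lemma 3 this candidate survives. We output fewer than $K$ matrices, one with $\rho$-error at most $\epsilon$.

**Refining a rough estimate.** Suppose $\rho(C,\Sigma_j(\mu))\le1$. Then $X=C^{-1/2}\Sigma_j(\mu)C^{-1/2}$ has spectrum in $[1/e,e]$. We recursively build lists for its principal submatrices. At depth $t$, use accuracy
$$\gamma_t=\frac{\epsilon}{10^4K\chi^2}\,(147\chi)^{-t}.$$

For an index set of size at most two, begin with a $\gamma_t$-net of the possible submatrices. It has $O(\gamma_t^{-3})$ members.

For a larger set, divide the indices into three nearly equal parts and recurse on the three unions of two parts. From every triple of returned matrices, assemble a symmetric candidate, reading each block from a matrix that contains it. For the best triple, each block has error at most $49\chi\gamma_{t+1}$. The assembled error is then at most $147\chi\gamma_{t+1}=\gamma_t$.

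In both cases, discard candidates with spectrum outside $[1/4,4]$ and apply (P1). Index sets shrink by a factor of at least $5/4$, so the depth is at most $\log_{5/4}d$ and there are $O(d^5)$ nodes. Undoing the congruence at the root gives at most $m$ matrices. One has $\rho$-error at most $196\chi\gamma_0\le\epsilon/(48K\chi)$.

**Lowering the noise level.** Start at $\mu=1$ with the list $\{I\}$, which is within $\log2$ of $\Sigma_j(1)$. At each level, refine every list member, pool the results, and apply (P2). Stop if $\mu=\lambda$, and otherwise replace $\mu$ by $\max(\lambda,\mu/2)$. The target moves by at most $\log2$. Since $\epsilon+\log2<1$, some member is always close enough to be refined.

Every query deletes a candidate, so the number of queries is bounded whatever the answers are. If wrong answers leave the final list empty, return $\{I\}$. We have proved the following.

**Proposition 2.** *For $\epsilon\le1/4$, this search asks at most $T$ queries, each with gap at least $\Delta_0$, where*
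$$1/\Delta_0\le m^{O(m)}d^{O(\log m)}/\epsilon,\qquad T\le m^{O(m)}d^{O(\log m)}\epsilon^{-3}\log(2/\lambda).$$
*It returns at most $K$ positive definite matrices. If all answers are correct, one has $\rho$-distance at most $\epsilon$ from $\Sigma_j$.*

## 4 Recovery Analysis

Run these searches for all points in parallel, producing lists $\mathcal L_j$. To choose from a list, we use the contribution of point $j$ to the cost of Wipf et al.:
$$\hat\Sigma_j=\arg\min_{C\in\mathcal L_j}\;y_j^\top C^{-1}y_j+\log|C|. \tag{4}$$

**Theorem 1.** *Let $0<\epsilon,\delta\le1/4$. There is a threshold*
$$N=m^{O(m^2)}\,d^{O(m\log m)}\,\epsilon^{-O(m)}\,\big(\log(2/\lambda)/\delta\big)^{O(1)}$$
*such that the following holds for all maps, labels and covariances in Section 2. If $n\ge N$, the algorithm runs in expected time $n^{O(1)}$ and returns lists of size at most $2m^m$. For a uniformly random index $j$:*

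1. *With probability at least $1-\delta$, some $C\in\mathcal L_j$ satisfies $e^{-\epsilon}\Sigma_j\preceq C\preceq e^\epsilon\Sigma_j$.*
2. *If $\epsilon\le1/(4\sqrt d)$, then with probability at least $1-2\delta$,*
$$M^{-1}\Sigma_j\preceq\hat\Sigma_j\preceq M\Sigma_j,\qquad M=100K^4\delta^{-8}. \tag{5}$$

*All implied constants are absolute.*

There is no condition on ranks, angles, cluster sizes or the number of measurements. Since $M$ does not depend on $\lambda$, (5) also reveals the observed subspace. Let $\sigma$ be the least nonzero eigenvalue of $A_j\Gamma_{k_j}A_j^\top$, and suppose $\sigma>M^2\lambda$. The eigenvectors of $\hat\Sigma_j$ with eigenvalue above $M\lambda$ then span $A_j\mathcal S_{k_j}$, up to an angle with sine at most $M\sqrt{\lambda/\sigma}$. We learn this subspace even though the data may contain only one vector from it.

To join these local subspaces into clusters, we need conditions on the maps. Let $P_k$ project orthogonally onto $\mathcal S_k$, let $\Pi_{jk}$ project onto $(A_j\mathcal S_k)^\perp$, and put $Z_{jk}=\Pi_{jk}A_j$. The rows of $Z_{jk}$ span the measurements available at point $j$ that vanish on $\mathcal S_k$. For $\kappa\ge2$ and $0<\alpha<1$, consider:

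**(C1)** The nonzero eigenvalues of each $\Gamma_k$ are at least $1/\kappa$, and $\|A_jx\|\ge\|x\|/\kappa$ for all $x\in\mathcal S_{k_j}$.

**(C2)** $\|Z_{jk}P_l\|\ge1/\kappa$ whenever $k\ne l$ and $k_j\in\{k,l\}$.

**(C3)** For every $k$ and every symmetric tensor $F$ of order $m$, at least $\alpha n$ points with label $k$ satisfy $\|Z_{jk}^{\otimes m}F\|\ge\|(I-P_k)^{\otimes m}F\|/\kappa$.

The first two conditions say that each map preserves its own subspace and distinguishes it from the others. The third is the spanning condition: no nonzero form of degree $m$ on $\mathcal S_k^\perp$ vanishes on nearly all the available measurements. Its degree-one version is a robust form of identifiability from projections (Pimentel-Alarcón et al., 2015).

**Theorem 2.** *There is an absolute constant $c_\star$ with the following property. Assume (C1)–(C3), let $0<\delta\le1/4$, and suppose*
$$\lambda\le(\kappa n)^{-c_\star m},\qquad n\ge m^{c_\star m^2}d^{c_\star m\log m}\Big(\frac{\log(1/\lambda)}{\alpha\delta}\Big)^{c_\star}.$$
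*Given $\alpha$ and $\delta$, an algorithm running in expected time $n^{O(1)}$ recovers all labels, up to renaming, with probability at least $1-\delta$. On the same event, it estimates every $P_k$ and every $x_j$ to within $(\kappa n)^{O(m)}\sqrt\lambda\le\lambda^{1/4}$.*

For noiseless data we choose $\lambda$ ourselves. The required number of points is then polynomial in $\log\kappa$, so exponentially small angles and singular values are allowed.

The next result explains the two main restrictions. It refers to algorithms that read their input to polynomially many bits.

**Proposition 3.** *(a) Finding two lines that fit noiseless twisted data with $p_j=2$ is NP-hard. This remains true if (C1) and (C2) hold with polynomial $\log\kappa$, and the maps in each cluster have no common nonzero null vector.*

*(b) Assume that learning with errors is hard, as specified in Appendix D. Then no algorithm attains Theorem 1(1) for $\delta=1/4$ with lists of size $\operatorname{poly}(m,d)$ and with sample size and time $\operatorname{poly}(m,d,1/\epsilon,\log(1/\lambda))$.*

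## 5 Application Example: Perturbed Sensors

Conditions (C1)–(C3) need very little randomness. Call a random map *$L$-smooth* if it lies in $\{A:\|A\|\le1\}$ and has density at most $2^L$ relative to the uniform law there. For example, take any matrix of norm at most $1/2$ and perturb its entries independently and uniformly by at most $2^{-\ell}\le1/(2d)$. The result is $d^2\ell$-smooth.

**Corollary 1.** *Let $L\ge1$ and $0<\delta\le1/4$, and suppose the data are noiseless. Assume that:*

- *every label occurs at least $\alpha n$ times, and every $p_j\ge r+1$;*
- *all nonzero eigenvalues of the $\Gamma_k$, and all $\|(I-P_k)P_l\|$ with $k\ne l$, are at least $2^{-L}$;*
- *the maps are independent and $L$-smooth, with laws that may depend on $j$, the labels and the covariances.*

*If $n\ge m^{O(m^2)}d^{O(m\log m)}(L/(\alpha\delta))^{O(1)}$, then with probability at least $1-\delta$ we recover every label exactly and every $x_j$ to within $2^{-L}$. The expected time is $n^{O(1)}$.*

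The number of measurements per point is optimal. If all subspaces have dimension $r$ and $p_j\le r$, a generic $A_j$ maps each of them onto $\mathbb R^{p_j}$, so every labeling fits the data.

## 6 Conclusions

For a fixed number of Gaussian clusters, arbitrary and label-dependent twists do not prevent us from learning the observed subspaces efficiently. Under nondegeneracy and spanning conditions, the full clustering follows.

The polynomials are large, and the results do not analyze the EM iteration of Wipf et al. Identity (2) also uses the centered Gaussian model in an essential way. Unknown per-point scales, affine subspaces and a practical implementation remain open.

## Appendix

### A. Proof of Theorem 1

Pad every search to $T$ queries, and answer each round using Proposition 1 with $\delta_0=\delta/(2T)$. That proposition allows arbitrary queries, so it applies conditionally on the past even after errors. Under idealized sampling, a random point therefore receives a wrong answer with probability at most $\delta/2$. Let $N_1$ bound the total number of draws.

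The actual algorithm uses $y_i$ whenever index $i$ is drawn. Fix $j$. Couple this run to one that uses $y_i$ at the first draw of each $i\ne j$, and a fresh sample at every other draw. The second run has the idealized law and is independent of $y_j$.

The runs agree unless $j$ is drawn or an index repeats. This has probability at most $6N_1^2/(\delta_0n)$, which is at most $\delta/2$ once $n\ge12N_1^2/(\delta\delta_0)$. Propositions 1 and 2 now give part 1 and the bounds on $N$ and the running time.

For part 2, condition on an idealized list containing $C_*$ with $\rho(C_*,\Sigma_j)\le\epsilon$. Write $f_C$ for the density of $\mathcal N(0,C)$. Suppose $\rho(C,C_*)\ge t$, and let $e^{\ell_i}$ be the eigenvalues of $C_*^{-1}C$. Then
$$\Pr_{y\sim f_{C_*}}[f_C(y)\ge f_{C_*}(y)]\le\int\sqrt{f_Cf_{C_*}}=\prod_i\cosh(\ell_i/2)^{-1/2}\le\sqrt2\,e^{-t/4}.$$
Let $u_i$ be the eigenvalues of $C_*^{-1}\Sigma_j$. Since $\epsilon\le1/(4\sqrt d)$,
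$$\int f_{\Sigma_j}^2/f_{C_*}=\prod_i\big(1-(u_i-1)^2\big)^{-1/2}\le2 .$$
By a union bound and Cauchy–Schwarz, (4) selects a matrix at distance at least $t$ from $C_*$ with probability at most $(2\sqrt2Ke^{-t/4})^{1/2}$. This equals $\delta$ when $e^t=64K^4\delta^{-8}$, and then $e^{t+\epsilon}\le M$. ∎

### B. Proof of Theorem 2

We use a stable version of the differentiation step of Vidal et al. (2005), applied to the complements $\mathcal S_k^\perp$.

Write $\lesssim$ for inequality up to a factor $(\kappa n)^{O(m)}$, with implied constants independent of $c_\star$. For $c_\star$ large, every quantity shown below to be $\lesssim\sqrt\lambda$ is less than $\lambda^{1/4}$, and every quantity shown to be $\gtrsim1$ exceeds $3\lambda^{1/4}$.

**A reliable subsample.** Draw a multiset $\mathcal J$ of
$$q=\big\lceil\alpha^{-1}\big(d^m\log(5/\lambda)+\log(4m/\delta)\big)\big\rceil$$
uniform indices. Independently, run Theorem 1 with $\epsilon=1/(4\sqrt d)$ and failure parameter $\delta/(8q)$. Except with probability $\delta/4$, (5) holds for all $j\in\mathcal J$. The hypothesis on $n$ ensures $M,q,d,m,1/\delta\le n$.

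The unit sphere of symmetric order-$m$ tensors over $\mathcal S_k^\perp$ has a $1/(2\kappa)$-net of size at most $(5\kappa)^{d^m}$. For each net element, the sample misses all the points supplied by (C3) with probability at most $e^{-\alpha q}$. Also $\|Z_{jk}\|\le1$ and $Z_{jk}=Z_{jk}(I-P_k)$. Thus, except with probability $\delta/4$, every label occurs in $\mathcal J$ and
$$\|(I-P_k)^{\otimes m}F\|\le2\kappa\max_{j\in\mathcal J:\,k_j=k}\|Z_{jk}^{\otimes m}F\| \tag{6}$$
for all $k$ and all symmetric $F$.

For $j\in\mathcal J$ with label $k$, compute $G_j=\sqrt\lambda\,\hat\Sigma_j^{-1/2}A_j$. From (5) and $A_jP_kA_j^\top\preceq\kappa\Sigma_j$, we get
$$\|G_j\|^2\le M,\qquad\|G_jP_k\|^2\le M\kappa\lambda,\qquad Z_{jk}=V_jG_j\ \text{ with }\|V_j\|^2\le M, \tag{7}$$
where $V_j=\lambda^{-1/2}\Pi_{jk}\hat\Sigma_j^{1/2}$.

**Recovering the subspaces.** Give the symmetric order-$m$ tensors the inner-product norm
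$$\|F\|_\circ^2=\|F\|^2+\lambda^{-1}\sum_{j\in\mathcal J}\|G_j^{\otimes m}F\|^2,$$
and compute an orthonormal basis $\{F_i\}$. For $j\in\mathcal J$, define $E_j\succeq0$ by
$$a^\top E_ja=\sum_i\big\|(a^\top\otimes G_j^{\otimes(m-1)})F_i\big\|^2 .$$
There are at most $d^m$ terms and $\|F_i\|\le1$, so $\|E_j\|\lesssim1$. Let $k=k_j$ and let $a$ be a unit vector.

Suppose $a\perp\mathcal S_k$. Equations (6) and (7) give $\|(I-P_k)^{\otimes m}F_i\|\lesssim\sqrt\lambda$. Replacing each $G_j$ by $G_j(I-P_k)$ changes $a^\top\otimes G_j^{\otimes(m-1)}$ by $\lesssim\sqrt\lambda$. Hence $a^\top E_ja\lesssim\lambda$.

Suppose instead that $a\in\mathcal S_k$. Put $u_k=a$. For $l\ne k$, use (C2) to choose a unit $u_l\in\mathcal S_l$ with $\|Z_{jk}u_l\|\ge1/\kappa$. Let $F=\operatorname{Sym}(u_1\otimes\dots\otimes u_m)$, where $\operatorname{Sym}$ averages over permutations. For every $j'\in\mathcal J$,
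$$\|G_{j'}^{\otimes m}F\|\le\prod_l\|G_{j'}u_l\|\lesssim\sqrt\lambda,$$
so $\|F\|_\circ\lesssim1$. Since $Z_{jk}a=0$,
$$(a^\top\otimes Z_{jk}^{\otimes(m-1)})F=\frac1m\operatorname{Sym}\bigotimes_{l\ne k}Z_{jk}u_l .$$
With positive probability, a random unit vector $z$ satisfies $|z^\top Z_{jk}u_l|\ge1/(\kappa m\sqrt d)$ for all $l\neq k$. Pairing with $z^{\otimes(m-1)}$ shows that the displayed tensor has norm $\gtrsim1$. By (7), the left side also has norm $\gtrsim1$ when $G_j$ replaces $Z_{jk}$. Expanding $F$ in the basis and applying Cauchy–Schwarz gives $a^\top E_ja\gtrsim1$.

Since $E_j\succeq0$, the upper bounds imply $\|E_j-P_kE_jP_k\|\lesssim\sqrt\lambda$. By the Weyl and Davis–Kahan inequalities, the projector onto the eigenvectors of $E_j$ with eigenvalue above $\lambda^{1/4}$ is within $\lesssim\sqrt\lambda$ of $P_k$. Condition (C2) gives $\|P_k-P_l\|\ge1/\kappa$ for $k\ne l$. We may therefore group the computed projectors at distance $\lambda^{1/4}$ and choose one representative $\hat P_k$ per cluster.

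**Recovering all points.** Gaussian tail and small-ball bounds show that, except with probability $\delta/2$, every $j$ satisfies
$$\|x_j\|\lesssim1,\qquad\|e_j\|\lesssim\sqrt\lambda,\qquad\|\Pi_{jl}y_j\|\gtrsim1\quad(l\ne k_j).$$
For the last bound, (C1) and (C2) give $\Pi_{jl}y_j$ variance at least $\kappa^{-3}$ in some direction.

Assign $j$ to the label that minimizes
$$r_{jl}=\min_x\|y_j-A_j\hat P_lx\|^2+\lambda\|x\|^2 .$$
Taking $x=x_j$ gives $r_{jk_j}\lesssim\lambda$. For a wrong label and its minimizer $x$,
$$\|\Pi_{jl}y_j\|\le\|y_j-A_j\hat P_lx\|+\|\hat P_l-P_l\|\,\|x\|\lesssim\sqrt{r_{jl}},$$
so $r_{jl}\gtrsim1$. Every label is therefore correct.

For $k=k_j$, the minimizer satisfies $\|x\|\lesssim1$ and $\|A_j(P_kx-x_j)\|\lesssim\sqrt\lambda$. By (C1), $\hat P_kx$ is within $\lesssim\sqrt\lambda$ of $x_j$. ∎

### C. Proof of Corollary 1

We use the Remez inequality of Brudnyi & Ganzburg (1973). If $\mathcal K\subset\mathbb R^s$ is a convex body, $\mathcal E\subset\mathcal K$ has positive volume, and $f$ is a polynomial of degree at most $g$, then
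$$\sup_{\mathcal K}|f|\le\big(4s\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal E\big)^g\sup_{\mathcal E}|f|.$$
For an $L$-smooth map, it gives
$$\Pr\Big[|f(A)|\le t\sup_{\|A'\|\le1}|f(A')|\Big]\le2^{L+2}d^2t^{1/g}. \tag{8}$$

Let $U_k$ be an orthonormal basis of $\mathcal S_k$, and put $f_k(A)=\det(U_k^\top A^\top AU_k)$. On the unit ball, $f_k$ has supremum $1$ and is at most the squared least singular value of $AU_k$. Let $Z_k(A)$ denote $Z_{jk}$ as a function of the map. By the adjugate formula, $f_kZ_k$ is a polynomial of degree at most $2d+1$.

For a symmetric tensor $F$ of order $i\in\{1,m\}$, consider
$$h_F(A)=\|(f_k(A)Z_k(A))^{\otimes i}F\|^2\le\|Z_k(A)^{\otimes i}F\|^2 .$$
Its degree is at most $5md$. For any unit $w\perp\mathcal S_k$, the condition $p_j\ge r+1$ lets us form a map whose rows are those of $U_k^\top$, then $w^\top$, then zeros. At this map, $h_F=\langle F,w^{\otimes i}\rangle^2$.

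In an orthonormal basis of $\mathcal S_k^\perp$, some entry of $(I-P_k)^{\otimes i}F$ is at least $d^{-i/2}$ times its norm. Polarization loses at most a factor $i^i/i!\le e^i$. Hence
$$\sup h_F\ge(e^2d)^{-m}\|(I-P_k)^{\otimes i}F\|^2 .$$

Apply (8) to $f_k$ for (C1). For (C2), apply it to $h_F$ with $F$ the unit vector of $\mathcal S_l$ farthest from $\mathcal S_k$. For (C3), apply it to $h_F$ with $F$ of order $m$. We obtain $\kappa_0$ with
$$\log\kappa_0\le\big(md(L+\log(n/\delta))\big)^{O(1)}$$
such that each individual inequality fails with probability at most $\delta/(16mn)$. Conditions (C1) and (C2) then hold except with probability $\delta/4$.

For (C3), take a $1/(2\kappa_0)$-net as in Appendix B. By Hoeffding's inequality, each net element satisfies the required bound at half of its cluster, except with probability $e^{-\alpha n/8}$. Our choice of $n$ makes the union bound over $m(5\kappa_0)^{d^m}$ elements at most $\delta/4$. Thus (C3) holds with parameters $\kappa=2\kappa_0$ and $\alpha/2$.

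Finally, add noise at level $\lambda=2^{-4L}(\kappa n)^{-c_\star m}$ and apply Theorem 2 with failure probability $\delta/2$. Its sample requirement holds because $\log(1/\lambda)$ is polynomial in $m,d,L$ and $\log(n/\delta)$. ∎

### D. Proof of Proposition 3

(a) We adapt the reduction for mixed regression of Yi et al. (2014). Given $c\in\mathbb Z^{d-1}$, Partition asks for signs $\sigma$ with $c^\top\sigma=0$. For a solution $\sigma$, take the lines spanned by $(1,\sigma)$ and $(1,-\sigma)$.

Let $a$ range over the standard basis vectors and $4c+(1,0,\dots,0)$. Use the map with rows $(1,0)$ and $(0,a^\top)$, suitably scaled, once for each line. Its two observations are Gaussian multiples of $(1,1)$ and $(1,-1)$. Listed in that order, they can be generated without knowing $\sigma$, with any number of repetitions. The stated side conditions hold.

If two lines fit these data, then each is spanned by a vector $(1,\sigma')$ with $a^\top\sigma'=\pm1$ for every $a$. Thus $\sigma'$ is a sign vector and $|4c^\top\sigma'|\le2$, which solves Partition.

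(b) We assume the small-secret form of learning with errors (Regev, 2009). There is a polynomial $B$ such that, for arbitrarily large polynomial moduli $q$, polynomially many pairs $(a,z)$ with $z=(a^\top s+e)\bmod q$ are indistinguishable from uniform. Here $a$ is uniform in $\{0,\dots,q-1\}^{d-1}$, and the secret and errors are random with integer entries in $[-B,B]$. Gupte et al. (2022) give related reductions for Gaussian mixtures.

Write $z=a^\top s+e-kq$, where $|k|\le dB$. Use $(e,k)$ as the label, so that $m=O(dB^2)$ does not depend on $q$. Take the map $(a^\top,1)$, the covariance $uu^\top$ with $u=(s,e-kq+q)$, and unit noise. The observation has variance $(z+q)^2+1$ and can be generated from $(a,z)$. Rescaling by known polynomial factors puts the instance in the form of Section 2.

With $\epsilon=1/(5q)$, each list member matches at most one value of $z$. The supposed algorithm therefore gives $K'=\operatorname{poly}(m,d)$ guesses that include $z_j$ with probability at least $3/4$.

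If the pairs are uniform, its only information about $z_j$ is $y_j$. The possible variances lie within a factor of $4$, so every possible density is at most twice the widest one. The guesses then include $z_j$ with probability at most $2K'/q$. Taking $q\ge8K'$ gives a distinguisher. ∎
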